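\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eg}{\mathbf{E}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\H}{\mathbb{H}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathfrak{Y}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Heavy Tails of Disordered Schur Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Introduction}
A Schur measure \cite{Okounkov} becomes a disordered system when its parameters are the eigenvalues of an $N\times N$ Haar unitary matrix. These CUE-Schur measures were introduced by Novak \cite{Novak}, who expressed the integer moments of the partition function $Z_N$ as series counting invariants. At near-critical fugacity $q=e^{-c/N}$, with $c>0$ fixed, he proved that $N^{-1}\log Z_N$ self-averages and that $\log \E Z_N\sim\nu_cN$ for an explicit constant $\nu_c$. Here we prove lower bounds which show how far these two results can be strengthened.

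We first show that the moments $\E Z_N^s$, for real $s\geq 1$, have a sharp threshold at
\[
s=1+\frac1\tau,\qquad \tau=q+q^2+\dots+q^N.
\]
Provided $q^N$ stays away from $1$, the ratio $M_N(t)=\E Z_N^{1+t/\tau}/\E Z_N$ grows at most polynomially in $N$ for fixed $0\leq t<1$, and at least exponentially for fixed $t>1$. The upper bound comes from an inequality, valid for all $N$ and $q$, which interpolates between those of Szeg\H{o} and Lebedev--Milin.

Next, we resolve the transition at $q=e^{-c/N}$. With an explicit constant $A_c$, we find
\[
M_N(t)\sim\Gamma(1-t)(A_cN)^t\quad(0\leq t<1),\qquad
M_N(1)\sim A_c\sqrt{\pi e^c/c}\,N^{3/2}.
\]
We also obtain the scaling function in the critical window and the exponential growth rate for $t>1$. In particular, Novak's asymptotic formula extends to $\log\E Z_N^{1+a/N}$, $a \geq 0$, exactly when $a\leq c/(1-e^{-c})$. The environments responsible for $\E Z_N$ turn out to have free energy of order $N\log N$, with Gumbel fluctuations of order $N$.

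Finally, in the same scaling, we show that the trivial first moment bound on the upper tail is sharp. For $1\ll x\ll N$, the probability that $N^{-1}\log Z_N$ exceeds $x$ is $e^{-N(x-\nu_c+o(1))}$. A version for large fixed $x$ shows that self-averaging is no faster than exponential in $N$. For $\log N\ll x\ll N$ we identify the next term in the exponent, which makes the tail of $Z_N$ a power law of index $1+(1+o(1))/\tau$.

Two limiting cases of the threshold are known. At fixed $q$ it tends to $s=1/q$, the Hagedorn point of free matrix models \cite{Sundborg,AMMPV}. As $c\to0$, the problem formally becomes that of the attractive logarithmic gas, which on the circle is solved by Dyson's integral \cite{Forrester}; see \cite{DRG} for recent work on attractive logarithmic gases. For $0<c<\infty$ the relevant reference measure is Gaudin's gas \cite{Gaudin}, and neither case applies. The closest precursors of our inequality that we know of are Matsumoto's Szeg\H{o} limit theorem for Macdonald weights with fixed parameters \cite{Matsumoto} and Gorbunov's subgaussian bound for circular beta ensembles \cite{Gorbunov}. Like ours, these follow the symmetric function approach of Bump and Diaconis \cite{BD}.

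We do not treat moments of order $s<1$, and at fixed $x$ we obtain bounds on the large deviation rate rather than its value. Both questions seem worth pursuing.

\section{Planted Disorder}
This section fixes notation and collects known facts.

\subsection{CUE-Schur measures}
Let $\Y_N$ be the set of partitions with at most $N$ parts. Let $U$ have the Haar distribution $\H_N$ on the unitary group $\mathrm U_N$, and write $\E$ for the expectation. Denote the eigenvalues of $U$ by $u_1,\dots,u_N$ and put $p_d=\Tr U^d$. For $q\in(0,1)$, the CUE-Schur measure gives $\lambda\in\Y_N$ the weight $q^{|\lambda|}|s_\lambda(U)|^2/Z_N$. By the Cauchy identity,
\begin{equation}\label{eq:Z}
Z_N=\sum_{\lambda\in\Y_N}q^{|\lambda|}|s_\lambda(U)|^2
=\prod_{j,k=1}^N\frac1{1-qu_j\bar u_k}
=\exp\sum_{d\geq1}\frac{q^d}{d}|p_d|^2 .
\end{equation}
In particular $Z_N\geq1$. We write
\[
(q)_N=\prod_{n=1}^N(1-q^n),\qquad [N]=[N]_q=\frac{1-q^N}{1-q},\qquad
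\tau_d=\sum_{n=1}^Nq^{nd},\qquad\tau=\tau_1 .
\]
Orthonormality of the Schur polynomials gives $\E Z_N=1/(q)_N$. For $q=e^{-c/N}$, it is proved in \cite{Novak} that $N^{-1}\log Z_N$ converges in probability to a constant $\mu_c$, and that
\[
\frac1N\log\E Z_N\longrightarrow\nu_c=-\frac1c\int_0^c\log(1-e^{-x})\,\mathrm dx .
\]

\subsection{Planting}
The planted distribution of the disorder is $\Q_N=(Z_N/\E Z_N)\H_N$, and we denote its expectation by $\E_*$. Thus
\[
M_N(t)=\frac{\E Z_N^{1+t/\tau}}{\E Z_N}=\E_*Z_N^{t/\tau}.
\]
Under $\Q_N$ the eigenvalues form Gaudin's gas \cite{Gaudin}, with density proportional to
\begin{equation}\label{eq:Gaudin}
\prod_{j<k}\frac{|u_j-u_k|^2}{|u_j-qu_k|^2}.
\end{equation}
This density is rotation invariant, so $\E_*p_{d_1}\cdots p_{d_n}=0$ unless the integers $d_1,\dots,d_n$ sum to zero. For a continuous function $f$ on the unit circle, let $\|f\|$ be its supremum norm, let $\int f$ be its mean, and set
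\[
R_N(f)=\E_*e^{\Tr f(U)}.
\]
On real functions, $N^{-1}\log R_N$ is $1$-Lipschitz with respect to $\|\cdot\|$.

\subsection{Hall--Littlewood orthogonality}
The Hall--Littlewood functions $P_\lambda$ with parameter $q$ are orthogonal for the scalar product
\[
\langle p_\lambda,p_\mu\rangle=\delta_{\lambda\mu}z_\lambda\prod_i(1-q^{\lambda_i})^{-1}
\]
on symmetric functions \cite[III.4]{Macdonald}. They are also orthogonal for \eqref{eq:Gaudin}. For $\lambda,\mu\in\Y_N$ we have
\begin{equation}\label{eq:HL}
\E_*P_\lambda\overline{P_\mu}=\delta_{\lambda\mu}\langle P_\lambda,P_\lambda\rangle\prod_{i=0}^{\ell(\lambda)-1}(1-q^{N-i}),
\end{equation}
where $\ell(\lambda)$ is the number of parts. See \cite[VI.9]{Macdonald} or \cite[(2.5)]{Matsumoto}, with the first Macdonald parameter set to zero.

In degree two, $p_1^2=P_{(2)}+(1+q)P_{(1,1)}$ and $p_2=P_{(2)}-(1-q)P_{(1,1)}$. The squared norms \eqref{eq:HL} of $P_{(2)}$ and $P_{(1,1)}$ are $[N]$ and $[N][N-1]/(1+q)$. Together with the degree one case, this gives
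\begin{equation}\label{eq:low}
\begin{gathered}
\E_*|p_1|^2=[N],\qquad \E_*p_1^2\bar p_2=q^{N-1}[N],\\
\E_*|p_1|^4=2[N]^2-q^{N-1}[N].
\end{gathered}
\end{equation}

\section{The Moment Threshold}
The results of this section hold for every $N\in\N$ and $q\in(0,1)$.

\subsection{Exponential moments of traces}

\begin{thm}\label{thm:Szego}
If $f(u)=\sum_{d\geq1}(f_du^d+\bar f_du^{-d})$ with $\sum|f_d|<\infty$, then
\[
\log R_N(f)\leq\sum_{d\geq1}d\,\frac{1-q^{Nd}}{1-q^d}\,|f_d|^2 .
\]
\end{thm}

\begin{proof}
By uniform approximation we may assume that $f$ is a trigonometric polynomial. Let $\alpha$ be the specialization of symmetric functions with $p_d(\alpha)=df_d$. We use two cases of the skew Cauchy identity \cite[I.5, Example 26]{Macdonald}:
\begin{align}
e^{\sum_df_dp_d}s_\mu(U)&=\sum_{\lambda\in\Y_N}s_{\lambda/\mu}(\alpha)s_\lambda(U),\label{eq:skew1}\\
\sum_{\lambda}|s_{\lambda/\mu}(\alpha)|^2&=e^{\sum_dd|f_d|^2}\sum_{\nu\subseteq\mu}|s_{\mu/\nu}(\alpha)|^2.\label{eq:skew2}
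\end{align}
In \eqref{eq:skew2}, $\lambda$ runs over all partitions. From \eqref{eq:skew1} and Schur orthogonality,
\[
\E\big[|s_\mu(U)|^2e^{\Tr f(U)}\big]=\sum_{\lambda\in\Y_N}|s_{\lambda/\mu}(\alpha)|^2.
\]
Summing over $\mu$ gives
\begin{equation}\label{eq:RN}
R_N(f)=(q)_N\sum_{\mu\subseteq\lambda\in\Y_N}q^{|\mu|}|s_{\lambda/\mu}(\alpha)|^2,
\end{equation}
which also holds for $N=0$ if we set $R_0=1$.

Adding a column of height $N$ to $\mu$ multiplies $s_\mu(U)$ by $\det U$, which has modulus one. Therefore
\[
Z_N=\frac1{1-q^N}\sum_{\mu\in\Y_{N-1}}q^{|\mu|}|s_\mu(U)|^2,
\]
and we obtain a second expansion,
\[
R_N(f)=(q)_{N-1}\sum_{\mu\in\Y_{N-1}}q^{|\mu|}\sum_{\lambda\in\Y_N}|s_{\lambda/\mu}(\alpha)|^2 .
\]
Drop the restriction on $\lambda$ and apply \eqref{eq:skew2}. Let $\tilde f$ have coefficients $q^{d/2}f_d$, and let $\tilde\alpha$ be its specialization. By homogeneity, $q^{|\mu|}|s_{\mu/\nu}(\alpha)|^2=q^{|\nu|}|s_{\mu/\nu}(\tilde\alpha)|^2$. Comparing with \eqref{eq:RN} for $N-1$ particles and the same $q$, we get
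\[
R_N(f)\leq e^{\sum_dd|f_d|^2}R_{N-1}(\tilde f).
\]
Iterating $N$ times proves the theorem.
\end{proof}

The limit $q\to0$ is Szeg\H{o}'s upper bound for Toeplitz determinants. The case $N=1$ and the limit $q\to1$ are the first Lebedev--Milin inequality. Iterating \eqref{eq:skew2} is the usual way to normalize the periodic Schur process \cite{Borodin}; here each step also removes a particle.

By \eqref{eq:low}, the coefficient of $|f_1|^2$ in Theorem \ref{thm:Szego} is optimal. Simply bounding the product in \eqref{eq:HL} by one would give the inequality without the factors $1-q^{Nd}$. That version controls $M_N(t)$ only for $t<1-q^N$, so it misses the near-critical threshold.

\subsection{Fractional moments of $Z_N$}
Since $q^n/(1-q^n)\leq q/(n(1-q))$ and $\sum_d\tau_d=\sum_{n\leq N}q^n/(1-q^n)$, we have
\begin{equation}\label{eq:tau}
\frac{\tau_d}{\tau}\leq\frac1{d(1-q^N)},\qquad
\sum_{d\geq1}\frac{\tau_d}{\tau}\leq\frac{1+\log N}{1-q^N}.
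\end{equation}

\begin{thm}\label{thm:threshold}
For $0\leq t<1$,
\[
1\leq M_N(t)\leq\prod_{d\geq1}\frac1{1-t\tau_d/\tau}\leq(1-t)^{-(1+\log N)/(1-q^N)}.
\]
For $t\geq1$,
\[
M_N(t)\geq\exp\big(N(\log t-1+t^{-1})\big),
\]
and the exponent is positive when $t>1$.
\end{thm}

\begin{proof}
Let $g_1,g_2,\dots$ be independent standard complex Gaussians, with expectation $\Eg$, and define
\begin{equation}\label{eq:F}
F(u)=\sum_{d\geq1}\sqrt{\frac{tq^d}{\tau d}}\,(g_du^d+\bar g_du^{-d}).
\end{equation}
By \eqref{eq:Z}, $\Eg e^{\Tr F(U)}=Z_N^{t/\tau}$; this is the Hubbard--Stratonovich transformation. Fubini's theorem and Theorem \ref{thm:Szego} give, for every $t\geq0$,
\begin{equation}\label{eq:HS}
M_N(t)=\Eg R_N(F),\qquad R_N(F)\leq\exp\sum_{d\geq1}\frac{t\tau_d}{\tau}|g_d|^2 .
\end{equation}
As $\tau_d\leq\tau$, integrating yields the product bound for $t<1$. The last upper bound follows from \eqref{eq:tau} and the inequality $1-tx\geq(1-t)^x$ for $0\leq x\leq1$.

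For the lower bound, let $n\leq N$ and expand $p_1^n$ in Hall--Littlewood functions. Each partition that occurs has at most $n$ parts, and $\langle p_1^n,p_1^n\rangle=n!/(1-q)^n$. Hence \eqref{eq:HL} gives
\[
\E_*|p_1|^{2n}\geq n!\prod_{i=0}^{n-1}[N-i]\geq n!\,[N]^n\frac{N!}{(N-n)!\,N^n},
\]
where we used that $[k]/k$ decreases in $k$. Since $Z_N^{t/\tau}\geq e^{t|p_1|^2/[N]}$,
\[
M_N(t)\geq\sum_{n=0}^N\frac{N!}{(N-n)!}\frac{t^n}{N^n}=\int_0^\infty e^{-x}\Big(1+\frac{tx}N\Big)^N\mathrm dx .
\]
For $t\geq1$, the range $x\geq N(1-t^{-1})$ contributes at least $t^Ne^{-N(1-1/t)}$.
\end{proof}

\section{Near-Critical Moments}
From now on $q=e^{-c/N}$ with $c>0$ fixed, and constants may depend on $c$. Put
\[
\chi=\frac{1-e^{-c}}c .
\]
Both $\tau$ and $[N]$ equal $\chi N+O(1)$, and $\tau\leq\chi N$. To evaluate the Gaussian integral in \eqref{eq:HS} we need three facts about planted traces.

\subsection{Variances}
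Let $\gamma$ be Euler's constant and put $z(y)=(1-e^{-c})(1-e^{-y})$. Define $A_c$ by
\[
\log A_c=-\gamma-\log c+\int_0^\infty\Big(\frac{-\log(1-z(y))}{z(y)}-1\Big)\frac{e^{-y}}y\,\mathrm dy .
\]
Write $V_d=\E_*|p_d|^2$ and $w_d=q^dV_d/(d\tau)$, so that $w_1=1$.

\begin{prop}\label{prop:variance}
We have $w_d\leq\min(1/d,\tau_d/\tau)$, and $w_d\to1/d$ for fixed $d$. Uniformly for $0\leq t\leq 3/2$,
\[
\Pi_N(t):=\prod_{d\geq2}\frac1{1-tw_d}\sim\Gamma(2-t)(A_cN)^t .
\]
\end{prop}

\begin{proof}
Sample $\mu\in\Y_N$ with probability $(q)_Nq^{|\mu|}$, and let $\kappa=\{\mu_i+N-i\}$. This is an $N$-element subset of $\N_0$ with weight $\prod_{k\in\kappa}q^k$, the total weight being $q^{\binom N2}/(q)_N$. Put $\rho_N(k)=\Pr(k\in\kappa)$, so that $\rho_N(0)=1-q^N$.

By the Murnaghan--Nakayama rule, $p_ds_\mu$ is a signed sum of distinct Schur polynomials, one for each $k\in\kappa$ with $k+d\notin\kappa$. Hence $V_d=\sum_k\Pr(k\in\kappa,\,k+d\notin\kappa)$. Moving a particle from $k$ to $k+d$ multiplies the weight by $q^d$, so
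\[
\rho_N(k)-\rho_N(k+d)=(1-q^d)\Pr(k\in\kappa,\,k+d\notin\kappa).
\]
It follows that
\begin{equation}\label{eq:V}
V_d=\frac1{1-q^d}\sum_{k=0}^{d-1}\rho_N(k),\qquad0\leq\rho_N(k)-\rho_N(k+1)\leq1-q .
\end{equation}
In particular $V_d\leq d(1-q^N)/(1-q^d)$, which gives both bounds on $w_d$. Formula \eqref{eq:V} also gives $V_d/\tau=1+O(d/N)$ uniformly in $d$; for $d>N$, use $\sum_k\rho_N(k)=N$. Thus $w_d\to1/d$.

Deleting a particle at $k$, and conditioning on whether $0\in\kappa$, give respectively
\begin{align*}
\rho_N(k)&=q^{k-N+1}(1-q^N)(1-\rho_{N-1}(k)),\\
\rho_N(k+1)&=q^N\rho_N(k)+(1-q^N)\rho_{N-1}(k),
\end{align*}
where $\rho_{N-1}$ is defined with the same $q$. The second identity and \eqref{eq:V} show that $\rho_{N-1}(k)=\rho_N(k)+O(1/N)$. The first then shows that
\[
\rho_N(k)\to\frac{(e^c-1)e^{-x}}{1+(e^c-1)e^{-x}}\qquad\text{when }ck/N\to x.
\]
Inserting this in \eqref{eq:V}, we find $V_d/\tau\to-\log(1-z(y))/z(y)$ when $cd/N\to y>0$. Now
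\[
\sum_{d\geq1}w_d=-\log(1-q)+\sum_{d\geq1}\frac{q^d}d\Big(\frac{V_d}\tau-1\Big)=\log(A_cN)+\gamma+o(1)
\]
by dominated convergence, because the last summand is $O(q^d/N)$. Finally, $w_d\leq1/d$ justifies the uniform limit
\[
e^{-t}\prod_{d\geq2}\frac{e^{-tw_d}}{1-tw_d}\longrightarrow e^{-t}\prod_{d\geq2}\frac{e^{-t/d}}{1-t/d}=e^{-\gamma t}\Gamma(2-t).
\]
Multiplying by $\exp(t\sum_{d\geq1}w_d)$ completes the proof.
\end{proof}

\subsection{Cumulants}
Let $B_f$ be the trace class operator on $\ell^2(\N_0)$ with entries
\[
B_f(j,k)=q^{(j+k)/2}\int e^{f(u)}u^{k-j}.
\]
Let $e_n(B_f)$ be the sum of its principal $n\times n$ minors, so that $\det(1+zB_f)=\sum_nz^ne_n(B_f)$. Applying the bialternant formula and Andr\'eief's identity to each term of the sum in \eqref{eq:Z} gives
\begin{equation}\label{eq:minors}
R_N(f)=e_N(B_f)/e_N(B_0).
\end{equation}
We bound cumulants by the standard Lee--Yang method of exhibiting a zero-free region; compare \cite{LPRS}.

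\begin{prop}\label{prop:cumulants}
Let $f$ be real and continuous. The $n$th cumulant $K_n(f)$ of $\Tr f(U)$ under $\Q_N$ satisfies $|K_n(f)|\leq2Nn!\,\|f\|^n$. If $\|f\|<1$, then $\log R_N(f)=\sum_{n\geq1}K_n(f)/n!$.
\end{prop}

\begin{proof}
Normalize $\|f\|=1$, and take $z\in\C$ with $|z|<\pi/2$. Then $\Re e^{zf}>0$. For $m\geq N$, the top left $m\times m$ corner $B$ of $B_{zf}$ therefore has positive definite Hermitian part. The roots of $\det(x+B)$ lie in the open left half-plane. By the Gauss--Lucas theorem, so do the roots of its $(m-N)$th derivative. Evaluating that derivative at $x=0$ shows that $e_N(B)\neq0$.

Let $m\to\infty$. By \eqref{eq:minors}, Hurwitz's theorem and $R_N(0)=1$, the function $R_N(zf)$ has no zeros in $|z|<\pi/2$. Its logarithm is thus analytic there. It vanishes at $0$ and has real part at most $N$ on $|z|\leq1$. By Carath\'eodory's inequality, its Taylor coefficients are at most $2N$ in modulus.
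\end{proof}

By polarization, the joint cumulant of a fixed number of such statistics is $O(N)$ times the product of the norms of their test functions.

\subsection{Pressure}
Let $\varphi(y)=\int_0^\infty\log(1+e^{y-cx})\,\mathrm dx$, so that $\varphi'(y)=c^{-1}\log(1+e^y)$. For a real trigonometric polynomial $f$, define
\[
\Psi(f)=\min_{y\in\R}\Big(\int\varphi(y+f)-y\Big)-\min_{y\in\R}\big(\varphi(y)-y\big).
\]

\begin{prop}\label{prop:pressure}
We have $N^{-1}\log R_N(f)\to\Psi(f)$. Moreover, for each $\delta>0$ there is $\varepsilon>0$ such that, for all large $N$,
\begin{equation}\label{eq:gap}
\log R_N\big(r(u+\bar u)\big)\leq([N]-\varepsilon N)r^2\qquad\text{for all }r\geq\delta .
\end{equation}
\end{prop}

\begin{proof}
Expand $\Tr B_f^m$ as a sum over $k_1,\dots,k_m\geq0$. If the differences of the $k_j$ are fixed, the weights $q^{k_1+\dots+k_m}$ sum to $q^a/(1-q^m)$, where $a\geq0$ does not depend on $N$. The Fourier coefficients of $e^f$ are absolutely summable, so dominated convergence gives
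\[
\frac1N\Tr B_f^m\to\frac1{cm}\int e^{mf}=\int_0^\infty\Big(\int e^{m(f-cx)}\Big)\mathrm dx .
\]
We have $0\leq B_f\leq e^{\|f\|}$ and $\Tr B_f=O(N)$. Approximating $x^{-1}\log(1+e^yx)$ uniformly by polynomials, we obtain
\[
\frac1N\log\det(1+e^yB_f)-y\longrightarrow\int\varphi(y+f)-y .
\]
These functions of $y$ are convex, and the limit tends to $+\infty$ at both ends. Hence the minima converge.

At the minimizer $y$ of the left side, the numbers $e^{ny}e_n(B_f)/\det(1+e^yB_f)$ form the law of a sum of independent Bernoulli variables with total mean $N$. An integer mean of such a sum is a mode \cite{Darroch}; this passes from finite to infinite sums by approximation. The variance is at most $N$, so by Chebyshev's inequality the mass at $N$ is at least a constant times $N^{-1/2}$. Thus $N^{-1}\log e_N(B_f)$ differs from the minimum by $o(1)$, and \eqref{eq:minors} gives the first claim.

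Theorem \ref{thm:Szego} now implies $\Psi(f)\leq\sum_dc^{-1}(1-e^{-cd})|f_d|^2$ when $f$ has mean zero. Suppose equality holds for $f=2r\cos\theta$ with $r>0$, where $u=e^{i\theta}$. Then the derivative of $\Psi$ at $f$ in the direction $\cos d\theta$ vanishes for every $d\geq2$. This derivative exists because $\varphi''>0$, and it equals $\int\varphi'(y+2r\cos\theta)\cos d\theta$ with $y$ the minimizer. So $\varphi'(y+2r\cos\theta)$ is affine in $\cos\theta$, contradicting the strict convexity of $\varphi'$.

Therefore $\Psi(2r\cos\theta)<\chi r^2$ for all $r>0$. Convergence to $\Psi$ is locally uniform in $r$ by the Lipschitz property, which proves \eqref{eq:gap} for $r$ in any compact subset of $(0,\infty)$. For large $r$, use the trivial bound $2Nr$ on the left side.
\end{proof}

\subsection{The three regimes}

\begin{thm}\label{thm:main}
Let $q=e^{-c/N}$ with $c>0$ fixed, and let $N\to\infty$.
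\begin{enumerate}
\item[(i)] For fixed $0\leq t<1$, we have $M_N(t)\sim\Gamma(1-t)(A_cN)^t$.
\item[(ii)] For fixed $b\in\R$,
\[
M_N\Big(1+\frac b{\sqrt N}\Big)\sim A_cN^{3/2}\int_0^\infty\exp\Big(bx-\frac{ce^{-c}}4x^2\Big)\mathrm dx .
\]
\item[(iii)] For fixed $t>1$,
\[
\frac1N\log M_N(t)\to G(t):=\sup_f\Big(\Psi(f)-\frac\chi t\sum_{d\geq1}d|f_d|^2\Big),
\]
where $f$ runs over real trigonometric polynomials of mean zero. The limit satisfies $0<\log t-1+t^{-1}\leq G(t)<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
The case $t=0$ is trivial, so assume $t>0$. Let $h$ be the part of the field \eqref{eq:F} with $d\geq2$, and let $h_d$ be its Fourier coefficients. Put $\eta=1/100$.

\emph{A truncation estimate.} The $\tau_d$ decrease in $d$, and $\tau_2/\tau\to(1+e^{-c})/2<1$. In cases (i) and (ii), the numbers $t\tau_d/\tau$ with $d\geq2$ are therefore bounded by a constant less than one for large $N$. By \eqref{eq:tau}, the weight
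\[
W=\exp\sum_{d\geq2}\frac{t\tau_d}{\tau}|g_d|^2
\]
has expectation $N^{O(1)}$. After reweighting by $W$, the $g_d$ remain independent complex Gaussians with bounded variances. Then $\sqrt Nh$ is a smooth stationary Gaussian process on the circle. Its variance $\sigma^2$ has order $\log N$, and its derivative has variance $\sigma_1^2=O(N^2)$. By Rice's formula, the expected number of upcrossings of a level $y$ is $(\sigma_1/\sigma)e^{-y^2/2\sigma^2}$. Hence, for some constant $C$,
\begin{equation}\label{eq:Rice}
\Eg\big[W;\ \sqrt N\|h\|>y\big]\leq N^Ce^{-y^2/(C\log N)},\qquad y\geq0 .
\end{equation}

\emph{Proof of (i).} Consider the event that $|g_1|\leq N^\eta$ and $\sqrt N\|h\|\leq N^\eta$. On it $N\|F\|^3=o(1)$, so Proposition \ref{prop:cumulants} and rotation invariance give
\[
\log R_N(F)=t\sum_{d\geq1}w_d|g_d|^2+o(1)
\]
uniformly. Both $R_N(F)$ and $\exp(t\sum w_d|g_d|^2)$ are at most $e^{t|g_1|^2}W$, by \eqref{eq:HS} and Proposition \ref{prop:variance}. Since $t<1$, estimate \eqref{eq:Rice} and the Gaussian tail of $g_1$ show that the complementary event contributes $o(1)$ to either expectation. Therefore $M_N(t)\sim(1-t)^{-1}\Pi_N(t)$, and Proposition \ref{prop:variance} gives (i).

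\emph{Proof of (ii).} Let $t=1+b/\sqrt N$. The first mode now lives on a larger scale, as in the critical Curie--Weiss model \cite{EN}. Both $R_N$ and the law of $h$ are rotation invariant, so we may take $g_1=N^{1/4}v$ with $v\geq0$. Then $F=r(u+\bar u)+h$, where $r\geq0$ and $[N]r^2=t\sqrt Nv^2$. Formula \eqref{eq:HS} becomes
\begin{equation}\label{eq:window}
M_N(t)=\sqrt N\int_0^\infty e^{bv^2}\,\Eg\big[e^{-[N]r^2}R_N(F)\big]\,2v\,\mathrm dv ,
\end{equation}
the expectation being over $h$. Let $E_v$ be the event $\sqrt N\|h\|\leq N^\eta(1+v)$. The quantity in brackets is at most $W$. By \eqref{eq:Rice}, restricting the expectation to $E_v$ changes \eqref{eq:window} by $o(1)$.

If $2r+\|h\|\leq1/2$, we expand to fourth order using Proposition \ref{prop:cumulants}, rotation invariance and \eqref{eq:low}:
\begin{equation}\label{eq:Taylor}
\begin{split}
\log R_N(F)-[N]r^2={}&\sum_{d\geq2}V_d|h_d|^2+q^{N-1}[N]\Big(r^2\Re h_2-\frac{r^4}4\Big)\\
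&+O\big(N(r^5+r^3\|h\|+r\|h\|^2+\|h\|^3)\big).
\end{split}
\end{equation}
The first sum equals $K_2(h)/2$, and so is $O(N\|h\|^2)$.

Suppose first that $v>N^{2\eta}$. On $E_v$ we then have $\|h\|=O(N^{-\eta}r^2)$. If $r\leq\delta$ for a small enough constant $\delta$, the right side of \eqref{eq:Taylor} is at most a negative constant times $Nr^4$. If $r\geq\delta$, then \eqref{eq:gap} and the Lipschitz property give
\[
\log R_N(F)-[N]r^2\leq-\varepsilon Nr^2+N\|h\|\leq-\tfrac12\varepsilon Nr^2.
\]
In both cases the quantity in brackets is at most $\exp(-\varepsilon'\min(v^4,\sqrt Nv^2))$ for a constant $\varepsilon'>0$. So this range of $v$ contributes $o(1)$ to \eqref{eq:window}.

Now suppose that $v\leq N^{2\eta}$. On $E_v$ the error term in \eqref{eq:Taylor} is $O(N^{10\eta-1/4})=o(1)$. The main terms can be written as
\[
t\sum_{d\geq2}w_d|g_d|^2+2\beta_Nv^2\Re g_2-\beta'_Nv^4,
\]
where $\beta_N,\beta'_N$ are real numbers independent of $v$ with
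\[
\beta_N^2\to\frac{e^{-2c}}{8\chi},\qquad \beta'_N\to\frac{e^{-c}}{4\chi}.
\]
Completing the square in $g_2$ and using $tw_2\to1/2$, we find that the exponential of the main terms has unrestricted expectation
\[
\Pi_N(t)\exp\Big(\Big(\frac{\beta_N^2}{1-tw_2}-\beta'_N\Big)v^4\Big),\qquad
\frac{\beta_N^2}{1-tw_2}-\beta'_N\to-\frac{ce^{-c}}4 .
\]
This bounds the expectation restricted to $E_v$. For fixed $v$ the two are asymptotically equal. Indeed, the reweighting keeps the variances bounded and shifts $g_2$ by $O(1)$, so Rice's formula again shows that $E_v$ has probability tending to one. Since $\Pi_N(t)\sim A_cN$, dominated convergence and the substitution $x=v^2$ give (ii).

\emph{Proof of (iii).} Split $\log Z_N=L_m+L'_m$ into the terms of \eqref{eq:Z} with $d\leq m$ and $d>m$. As in \eqref{eq:HS}, for any $t>0$,
\[
\E_*e^{tL_m/\tau}=\int_{\C^m}R_N(f)\prod_{d=1}^m\frac{\tau d}{\pi tq^d}\exp\Big(-\frac{\tau d|f_d|^2}{tq^d}\Big)\mathrm d^2f_d .
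\]
The convergence in Proposition \ref{prop:pressure} is locally uniform on $\C^m$, and $\log R_N(f)\leq N\|f\|$. Laplace's method thus gives $N^{-1}\log\E_*e^{tL_m/\tau}\to G_m(t)<\infty$, where $G_m$ is the supremum defining $G$ restricted to degree at most $m$. Since $L'_m\geq0$, we get $\liminf N^{-1}\log M_N(t)\geq G(t)$.

Let $a,a'>1$ be conjugate exponents. By \eqref{eq:tau} we can fix $m$ such that $a't\tau_d/\tau\leq1/2$ for all $d>m$. The argument of \eqref{eq:HS}, applied to these modes only, gives
\[
\E_*e^{a'tL'_m/\tau}\leq\prod_{d>m}(1-a't\tau_d/\tau)^{-1}=N^{O(1)}.
\]
By H\"older's inequality,
\[
\limsup N^{-1}\log M_N(t)\leq G_m(at)/a\leq G(at)/a.
\]
The middle term is finite, so $G$ is finite on $(0,\infty)$. Each $G_m$ is a limit of convex functions, so $G=\sup_mG_m$ is convex and hence continuous. Letting $a\downarrow1$ proves convergence. The lower bound on $G$ is Theorem \ref{thm:threshold}.
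\end{proof}

\subsection{Annealed and planted free energies}
We can now say exactly how far above the first moment the formula $\log\E Z_N\sim\nu_cN$ extends.

\begin{cor}\label{cor:annealed}
Let $q=e^{-c/N}$. For fixed $a\geq0$,
\[
\log\E Z_N^{1+a/N}\sim\nu_cN\quad\text{if and only if}\quad a\leq\frac c{1-e^{-c}}.
\]
For $s_N\geq1$, we have $\log\E Z_N^{s_N}=O(N)$ if and only if $s_N=1+O(1/N)$. For fixed $s>1$, we have $\log\E Z_N^s\sim(s-1)N^2\log N$.
\end{cor}

\begin{proof}
The function $M_N$ is increasing, and $\tau/N$ tends to $\chi$ from below. The first two claims therefore follow from Theorem \ref{thm:main} and the lower bound in Theorem \ref{thm:threshold}.

In the third claim, the upper bound follows from $Z_N^{s}\leq(1-q)^{-(s-1)N^2}Z_N$. For the lower bound, rescale the angles in Weyl's integration formula by $\varepsilon=1/(2\pi N)$, and use $\sin\varepsilon x\geq\varepsilon\sin x$ on $[0,\pi]$. This shows that all eigenangles lie in $[0,1/N]$ with Haar probability at least $\varepsilon^{N^2}$. On that event $Z_N\geq(N/(c+1))^{N^2}$.
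\end{proof}

\begin{cor}\label{cor:Gumbel}
Let $q=e^{-c/N}$. For every $y\in\R$,
\[
\Q_N\Big(\frac{\log Z_N}{\chi N}-\log(A_cN)\leq y\Big)\to e^{-e^{-y}}.
\]
\end{cor}

\begin{proof}
By Theorem \ref{thm:main}(i), the moment generating function of $\tau^{-1}\log Z_N-\log(A_cN)$ converges on $[0,1)$ to $\Gamma(1-t)$, which is that of the Gumbel law. Apply the continuity theorem to the laws tilted by $t=1/2$, and then remove the tilt. This gives vague convergence to the Gumbel law, and hence convergence in distribution. We may replace $\tau$ by $\chi N$ because $\tau=\chi N+O(1)$.
\end{proof}

\section{Limits of Self-Averaging}
We now return to Haar measure, keeping $q=e^{-c/N}$. Write $L=\log Z_N$, and define $T_N(x)$ by
\[
\H_N(L>Nx)=T_N(x)\,e^{-Nx}\,\E Z_N .
\]
Markov's inequality says that $T_N(x)\leq1$, and our aim is a lower bound. Changing measure gives
\begin{equation}\label{eq:T}
T_N(x)=\E_*\big[e^{Nx-L};\ L>Nx\big].
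\end{equation}
We must therefore show that $\Q_N$ puts enough mass just above the level $L=Nx$. By Corollary \ref{cor:Gumbel}, this level may be far from the typical value of $L$.

\subsection{Log-concavity}
In terms of the ordered eigenangles, the density \eqref{eq:Gaudin} is
\[
\omega(\theta)=\mathrm{const}\cdot\prod_{j<k}\Big(1+\frac{(1-q)^2}{4q\sin^2((\theta_k-\theta_j)/2)}\Big)^{-1}
\]
on $\Omega_0=\{0\leq\theta_1<\dots<\theta_N<2\pi\}$. Extend $\omega$ by the same formula to the convex set $\Omega=\{\theta_1<\dots<\theta_N<\theta_1+2\pi\}$, and by zero to the rest of $\R^N$. The function $\sin^{-2}$ is log-convex on $(0,\pi)$, and sums of log-convex functions are log-convex. Hence $\omega$ is log-concave.

\begin{prop}\label{prop:slab}
For every $x$,
\[
T_N(x)\geq\frac c{2\pi eN^3}\min\big\{\Q_N(L\leq Nx),\ \Q_N(L>Nx+1)\big\}.
\]
\end{prop}

\begin{proof}
We use the following isoperimetric inequality \cite[Theorem 2.6]{LS}. Let a probability measure have a log-concave density on a convex set of diameter $D$. If two measurable subsets are at distance at least $\delta$, then the complement of their union has measure at least $2\delta/D$ times the smaller of their measures.

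The diameter of $\Omega_0$ is at most $2\pi\sqrt N$. The product in \eqref{eq:Z} gives $|\partial L/\partial\theta_j|\leq2Nq/(1-q)\leq2N^2/c$. So the sets $\{L\leq Nx\}$ and $\{L>Nx+1\}$ are at distance at least $c/(2N^{5/2})$. On the set between them, the integrand in \eqref{eq:T} is at least $1/e$.
\end{proof}

\begin{prop}\label{prop:crystal}
For all integers $2\leq m\leq N$,
\[
\Q_N\Big(L\leq\frac{32N^3}{cm^2}\Big)\geq\frac1N\binom{N+m}m^{-1}.
\]
\end{prop}

\begin{proof}
Let $\mathcal C=[-\pi/m,\pi/m]^N$ and $J(v)=\int_{v+\mathcal C}\omega(\theta)\,\mathrm d\theta$. By Pr\'ekopa's theorem, $J$ is log-concave. Like $\omega$, it is invariant under the cyclic shift
\[
S(v)=(v_2,\dots,v_N,v_1+2\pi).
\]
Divide $[0,2\pi]$ into $m$ equal intervals and record how many angles fall in each. This covers $\Omega_0$ by at most $\binom{N+m}m$ translates of $\mathcal C$, so $J(v)\geq\binom{N+m}m^{-1}$ for some $v$.

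Let $\bar v$ be the average of $v,Sv,\dots,S^{N-1}v$. Log-concavity gives $J(\bar v)\geq J(v)$, and the coordinates of $\bar v$ satisfy $\bar v_{j+1}-\bar v_j=2\pi/N$. A point of $(\bar v+\mathcal C)\cap\Omega$ is determined by its spectrum and by which eigenvalue is $e^{i\theta_1}$. The spectra arising from such points therefore have $\Q_N$-probability at least $J(\bar v)/N$.

In such a spectrum, each angle is within $\pi/m$ of the corresponding point of an equally spaced configuration. Let $\Delta(\theta)$ be the number of eigenvalues with argument in $(0,\theta]$, minus $N\theta/2\pi$. Then $|\Delta|\leq N/m+1\leq2N/m$. Integration by parts gives $|p_d|=2\pi d|\widehat\Delta(d)|$. Since $dq^d\leq N/(ec)$, Parseval's identity yields
\[
L=4\pi^2\sum_{d\geq1}dq^d|\widehat\Delta(d)|^2\leq\frac{2\pi^2N}{ec}\Big(\frac{2N}m\Big)^2\leq\frac{32N^3}{cm^2}.\qedhere
\]
\end{proof}

\subsection{Tail of $\log Z_N$}

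\begin{thm}\label{thm:tail}
Let $q=e^{-c/N}$ with $c>0$ fixed.
\begin{enumerate}
\item[(i)] There is a constant $C=C(c)$ such that, for every fixed $x\geq C$,
\[
\liminf_{N\to\infty}\frac1N\log T_N(x)\geq-\frac{C\log x}{\sqrt x}.
\]
\item[(ii)] Suppose that $x_N\to\infty$. Then
\[
\H_N\big(N^{-1}\log Z_N>x_N\big)=e^{-N(x_N-\nu_c+o(1))}
\]
if and only if $x_N=o(N)$.
\item[(iii)] If $x_N/\log N\to\infty$ and $x_N=o(N)$, then $\log T_N(x_N)\sim-x_N/\chi$. Equivalently, with $z=e^{Nx_N}$,
\[
\H_N(Z_N>z)=z^{-1-(1+o(1))/\tau}\,\E Z_N .
\]
\end{enumerate}
\end{thm}

\begin{proof}
We estimate the two probabilities in Proposition \ref{prop:slab}. For fixed $x>32/c$, put $\varepsilon=\sqrt{32/(cx)}$ and take $m=\lceil\varepsilon N\rceil$ in Proposition \ref{prop:crystal}. Since $\binom{N+m}m\leq(2eN/m)^m$,
\begin{equation}\label{eq:below}
\liminf_{N\to\infty}\frac1N\log\Q_N(L\leq Nx)\geq-\varepsilon\log\frac{2e}\varepsilon .
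\end{equation}
Corollary \ref{cor:Gumbel} gives $\Q_N(L>Nx+1)\to1$, and (i) follows.

Now let $x_N\to\infty$ with $x_N=o(N)$. Put
\[
y=\frac{Nx_N+1}\tau\sim\frac{x_N}\chi,\qquad \xi=\frac{\Re p_1}{\sqrt{y[N]}}.
\]
For fixed $a\in\R$, apply Proposition \ref{prop:cumulants} to $a\sqrt{y/[N]}\,(u+\bar u)$, whose norm tends to zero. This gives $y^{-1}\log\E_*e^{2ay\xi}\to a^2$. By the G\"artner--Ellis theorem, $\xi$ satisfies a large deviation principle with speed $y$ and rate function $\xi^2$. Since $L\geq q|p_1|^2\geq\tau y\xi^2$,
\begin{equation}\label{eq:above}
\Q_N(L>Nx_N+1)\geq\Q_N(\xi>1)=e^{-(1+o(1))x_N/\chi}.
\end{equation}
Letting $x\to\infty$ in \eqref{eq:below} shows that $\Q_N(L\leq Nx_N)=e^{-o(N)}$. Proposition \ref{prop:slab} therefore gives $T_N(x_N)=e^{-o(N)}$, which is the formula in (ii).

In the other direction, \eqref{eq:T} and Theorem \ref{thm:main}(i) give, for fixed $0<t<1$ and uniformly in $x\geq0$,
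\begin{equation}\label{eq:upper}
T_N(x)\leq\Q_N(L>Nx)\leq M_N(t)e^{-tNx/\tau}=O\big(N^te^{-tx/\chi}\big).
\end{equation}
This is exponentially small in $N$ along any subsequence on which $x_N/N$ is bounded away from zero, which completes (ii).

Under the hypotheses of (iii), Corollary \ref{cor:Gumbel} gives $\Q_N(L\leq Nx_N)\to1$. The lower bound then follows from Proposition \ref{prop:slab} and \eqref{eq:above}. The upper bound follows from \eqref{eq:upper} on letting $t\uparrow1$.
\end{proof}

Part (i) limits any quantitative form of Novak's self-averaging theorem. For every $\varepsilon>0$ there is a constant $C'$ such that, for all large $N$,
\[
\H_N\big(|N^{-1}\log Z_N-\mu_c|>\varepsilon\big)\geq e^{-C'N}.
\]
Moreover, $C'$ need grow only linearly as $\varepsilon\to\infty$. Thus no subgaussian bound $2e^{-\delta N\varepsilon^2}$ with $\delta>0$ can hold for all $\varepsilon$ and all large $N$, even though the variance of $\log Z_N$ is $O(N)$ \cite{Novak}.

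\section*{AI Tool Disclosure}
The proofs and the text of this paper were produced by an AI system.

\end{document}
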